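\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=24mm,top=21mm,bottom=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\!\top}}
\newcommand{\Ctx}{\mathcal{C}}
\newcommand{\Sel}{\mathcal{I}}
\newcommand{\EV}{\mathcal{V}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\dd}{\mathrm{d}}
\begin{document}
\begin{center}
{\Large\bfseries Softmax attention at bounded gain needs exponentially\\[2pt]
many tokens to take one gradient step.\par}
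\vspace{8pt}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We determine how much of a query-independent weight update softmax attention
can extract from a context. The task is to predict $Wx$ for a random orthogonal
$d\times d$ matrix $W$, which one gradient step does from $O(d)$ examples. For a causal
network of any depth, with arbitrary scores and an arbitrary cache, we prove that the
explained variance is at most a constant multiple of
\[
\Gamma\sqrt{\Sel/d}\;+\;(S/d^2)\log\bigl(2+\Gamma^2d^2/S\bigr).
\]
Here $S$ is the total dimension of the head outputs, $\Gamma$ is the gain from the values
to the prediction, and $\Sel$ is the information that the attended positions carry about
the query. Both terms are sharp: a single softmax head attains the first, and a frozen
task vector attains the second. With bounded gain, boundedly many heads and $S=o(d^2)$,
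matching the gradient step therefore takes $e^{\Omega(d)}$ tokens. A RoPE decoder of fixed
depth and width $O(d)$, with bounded spectral norms and normalised heads, explains a
vanishing fraction of the variance for every number of heads and every context length.
A version for noisy head outputs holds with no bound on the gain.
\end{abstract}

\section{Contribution and relation to existing bounds}
Huang, Chlon and Chlon \cite{huang2026} write every RoPE--softmax head as a gradient
step whose objective depends on the query. A step that learns must serve all queries
with one matrix. They observe that a nonconstant head cannot be globally affine, because
its output is a convex combination of the values, and they measure a large error when
one query's matrix is reused. That obstruction concerns one head, exact equality and
unbounded queries. It leaves open whether a whole network can approximate a shared
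gradient step on normalised queries, and at what cost.

We find this cost up to absolute constants (Theorems~\ref{thm:main} and~\ref{thm:sharp}).
Either the head outputs carry about $d^2$ bits, enough to describe the matrix, or
\[
(\text{gain})^2\times(\text{information about the query in the attention pattern})
\;\gtrsim\; d .
\]
Depth, nonlinear blocks, positional encodings and soft prompts help only through these
quantities. The trade-off runs from nearest-neighbour lookup, with constant gain and
exponentially many examples, to nearly linear softmax, with gain $\sqrt d$ and $O(d)$
examples. Decoders with dimension-free normalisation fall short at every context length
(Theorem~\ref{thm:decoder}), although each of their heads satisfies the identity of
\cite{huang2026}. Networks with noisy head outputs obey a similar bound without any
Lipschitz assumption (Theorem~\ref{thm:noise}).

Linear attention takes a least-squares gradient step \cite{vonoswald2023}, and fast-weight
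layers run the delta rule \cite{schlag2021}. Softmax can imitate linear attention with
small scores and a rescaled output \cite{vonoswald2023,ching2026}. Our bound shows when
such rescaling is unavoidable. Richter and Wattenhofer \cite{richter2020} identify the
convex hull of the values as a restriction on attention. Dong et al.\ \cite{dong2025}
argue, under a structural conjecture, that an injected task vector realises only rank-one
maps. Chlon and Huang \cite{chlon2026} bound the information needed by a fixed replacement
for a context, and Meyer et al.\ \cite{meyer2025} count the associations that a prompt can
store. Storage is no obstacle in our problem, since $d$ cached examples determine $W$.
Chen, Peng and Wu \cite{chen2024} obtain lower bounds for deep decoders from limited
communication, whereas here both $x$ and $Wx$ fit in one residual vector. We know of no
earlier lower bound on the context length that deep softmax networks need to take one
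gradient step, beyond those that apply to every learner.

The proof has three parts. Lemma~\ref{lem:two} is a Euclidean counterpart of the
asymmetric communication and cell-sampling bounds for linear algebra over finite fields
\cite{miltersen1998,clifford2015}. Lemma~\ref{lem:area} measures the complexity of an
attention output, in the spirit of the covering bounds of Edelman et al.\
\cite{edelman2022}. Its proof adds an entropy penalty to the area identity in Zadik's
Bayesian proof of the majorising measure theorem \cite{zadik2026}. We combine the two
lemmas by chaining mutual information \cite{asadi2018,liu2025}.

\section{The explained variance of a softmax reader}
\subsection{The task, the cache, and three resources}
Let $d\ge2$, let $W$ be Haar distributed on $O(d)$, and let the query $x$ be uniform on
the unit sphere of $\R^d$. The \emph{context} $\Ctx$ is any random variable such that
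$(W,\Ctx)$ is independent of $x$. The main example is a list of $N$ pairs
$(x_j,y_j)$ with independent uniform $x_j$ and $y_j=Wx_j$. A prediction $f$ has explained
variance
\begin{equation}
\EV(f)=1-\E\norm{f-Wx}^2=2\,\E\ip{Wx}{f}-\E\norm{f}^2 ,
\label{eq:ev}
\end{equation}
so the zero prediction has $\EV=0$. Logarithms are natural, maps are Borel, and $c,C$
denote positive absolute constants.

A unit gradient step from $M=0$ on the loss $\frac d{2N}\sum_j\norm{Mx_j-y_j}^2$ gives
\begin{equation}
f^{\mathrm{GD}}=\frac dN\sum_{j=1}^N\ip{x}{x_j}y_j,\qquad
\EV(f^{\mathrm{GD}})=1-\frac{d-1}N ,
\label{eq:gd}
\end{equation}
because each vector $d\ip{x}{x_j}y_j$ has conditional mean $Wx$ and second moment $d$.
The factor $d$ is inessential. The delta rule $M_j=M_{j-1}+(y_j-M_{j-1}x_j)x_j\T$, started
at $M_0=0$, has no large constant and satisfies $M_j-W=(M_{j-1}-W)(I-x_jx_j\T)$. Hence
$\EV(M_Nx)=1-(1-1/d)^N$. Both predictions are \emph{signed} combinations of the $y_j$.

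A \emph{softmax reader} with $H$ heads is a prediction of the form
\begin{equation}
f=G(x,o),\qquad o=(o_1,\dots,o_H),\qquad
o_h=\sum_{j=0}^Np_{hj}(x,\Ctx)\,v_{hj}(\Ctx)\in\R^{r_h}.
\label{eq:reader}
\end{equation}
Each $p_h$ is a probability vector that depends arbitrarily on the query and the context.
The values depend arbitrarily on the context, and $G$ is a fixed map. We call $o_h$ a
\emph{read}. Suppose that $\norm{v_{hj}}\le R_h$ and that $G(x,\cdot)$ is
$\lambda$-Lipschitz for every $x$. Put $R^2=\sum_hR_h^2$ and
$\bar p_h=\E[p_h\mid\Ctx]$. The \emph{state}, \emph{gain} and \emph{selectivity} are
\begin{equation}
S=\sum_hr_h,\qquad \Gamma=\lambda R,\qquad
\Sel=\sum_h\E\,\KL(p_h\,\|\,\bar p_h).
\label{eq:resources}
\end{equation}
The $h$th term of $\Sel$ is the mutual information, given $\Ctx$, between $x$ and an index
drawn from $p_h$. Replacing $\bar p_h$ by the uniform vector can only increase it. If the
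softmax scores within each head differ by at most $\Delta\le\infty$, it follows that
\begin{equation}
\Sel\le H\min\{\log(N+1),\,\Delta\}.
\label{eq:selbound}
\end{equation}

Every causal softmax transformer that receives $x$ after $N$ context tokens has the form
\eqref{eq:reader}, with $h$ ranging over the heads of all layers. Causality makes the
cached values functions of $\Ctx$. Let index $0$ stand for the query's own token, append
a zero coordinate to each cached value, and let $v_{h0}$ be a fixed nonzero vector in that
coordinate. The read then records the context's contribution and the weight on the query
token. The map $G$ performs the rest of the forward pass: embedding, self values, output
projections, normalisation and feed-forward blocks. The influence of earlier layers on
later scores is part of $p_h(x,\Ctx)$. In particular, the query and key weights do not
enter $\Gamma$.

Freezing each $p_h$ at $\bar p_h$ changes $f$ by at most $\Gamma\sqrt{2\Sel}$ in $L^2$, by
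Pinsker's inequality. Theorem~\ref{thm:main} gains a factor $\sqrt d$ over this estimate.
The part of the output lost by freezing can be large and still be almost uncorrelated
with $Wx$.

\subsection{Information about the matrix and about the query}
We use the entropy inequality $\E_P\psi\le\KL(P\|Q)+\log\E_Qe^\psi$. Write $\gamma$ for the
standard Gaussian measure on $\R^{d\times d}$, with the Frobenius inner product.

\begin{lemma}\label{lem:haar}
Every random variable $Z$ satisfies
$\E\norm{\E[W\mid Z]}_F^2\le 6\,I(W;Z)/d$.
\end{lemma}
\begin{proof}
Write $X\sim\gamma$ in polar form as $X=WP$. Then $W$ is Haar distributed and independent
of $P$, and $\E P=\alpha I$ for a scalar $\alpha$. We have $\E\tr P^2=d^2$ and
$\E\tr P^4=d^2(2d+1)$. H\"older's inequality
$\E\tr P^2\le(\E\tr P)^{2/3}(\E\tr P^4)^{1/3}$ gives $\alpha^2\ge d^2/(2d+1)\ge d/3$.
Since $\E[X\mid W]=\alpha W$, Jensen's inequality gives
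\[
\log\E e^{\ip{A}{W}}\le\frac{\norm{A}_F^2}{2\alpha^2}\le\frac{3\norm{A}_F^2}{2d}
\qquad\text{for every matrix }A.
\]
The entropy inequality for the conditional law of $W$, with $A=\frac d3\E[W\mid Z]$,
now gives $\frac d6\norm{\E[W\mid Z]}_F^2\le\KL(P_{W\mid Z}\|P_W)$. Average over $Z$.
\end{proof}

The next lemma allows $Z$ to be computed from $W$ and $x$ together. It says that a useful
message must reveal about $d^2$ nats about the matrix or about $d$ nats about the query.

\begin{lemma}\label{lem:two}
If $I(W;Z)\le b$ and $I(x;Z\mid W)\le a$, then every square-integrable $g=g(x,Z)$
satisfies
\begin{equation}
\E\ip{Wx}{g}\le\frac{17}{d}\sqrt{1+b+da}\;\norm{g}_{L^2}.
\label{eq:two}
\end{equation}
\end{lemma}
\begin{proof}
Given $(W,Z)$, draw $x^1,\dots,x^d$ independently from the conditional law of $x$. Let
$t_1,\dots,t_d$ be independent $\chi_d$ variables, independent of everything else. Let $X$
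have columns $t_ix^i$, and let $Y$ have columns $g(x^i,Z)$. Then $Y$ is a function of
$(X,Z)$, and
\begin{equation}
\E\ip{WX}{Y}=d\,(\E t_1)\,\E\ip{Wx}{g},\qquad
\E\norm{Y}_F^2=d\norm{g}_{L^2}^2,\qquad
\E t_1\ge\frac d{\sqrt{d+2}}\ge\sqrt{d/2}.
\label{eq:replicas}
\end{equation}
As $x$ and $W$ are independent, $I(x;W,Z)\le a$. A uniform direction with a $\chi_d$ radius
is a standard Gaussian vector, so
\[
I(X;W,Z)+\KL(P_X\|\gamma)=\E\,\KL(P_{X\mid W,Z}\|\gamma)=d\,I(x;W,Z)\le da .
\]
Thus $\KL(P_X\|\gamma)\le da$, and $I(W;Z,X)=I(W;Z)+I(W;X\mid Z)\le b+da$.

Let $X'$ be the Frobenius projection of $X$ onto
$\mathcal K=\{A:\norm{A}_{\mathrm{op}}\le4\sqrt d\}$. The mean operator norm under $\gamma$
is at most $2\sqrt d$ \cite{davidson2001}, so $\gamma(\mathcal K)\ge1/2$. Maurey's
inequality \cite{maurey1991} states that
$\int e^{\operatorname{dist}(\cdot,\mathcal K)^2/4}\,\dd\gamma\le1/\gamma(\mathcal K)$.
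With the entropy inequality it gives $\E\norm{X-X'}_F^2\le4(da+1)$. Since $W$ is orthogonal,
\[
\E\ip{W(X-X')}{Y}\le2\sqrt{da+1}\cdot\sqrt d\,\norm{g}_{L^2}.
\]
The matrix $Y(X')\T$ is a function of $(Z,X)$ with Frobenius norm at most
$4\sqrt d\norm{Y}_F$. Lemma~\ref{lem:haar} therefore gives
\[
\E\ip{WX'}{Y}=\E\ip{\E[W\mid Z,X]}{Y(X')\T}
\le\sqrt{6(b+da)/d}\cdot4d\,\norm{g}_{L^2}.
\]
Add the two estimates, use \eqref{eq:replicas}, and note that $\sqrt2\,(2+4\sqrt6)<17$.
\end{proof}

\subsection{The area under the denoising curve}
Let $\xi$ be an independent standard Gaussian vector in $\R^S$. For $s\ge0$, define
\begin{equation}
Y_s=so+\xi,\qquad m(s)=\E\norm{o-\E[o\mid Y_s,\Ctx]}^2 .
\label{eq:mmse}
\end{equation}
The function $m$ is nonincreasing. The I--MMSE identity \cite{guo2005}, applied given
$\Ctx$, reads
\begin{equation}
I(x;Y_s\mid\Ctx)=I(o;Y_s\mid\Ctx)=\int_0^su\,m(u)\,\dd u .
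\label{eq:immse}
\end{equation}
The following lemma is where convex combinations differ from signed ones. It holds for
any law of $x$.

\begin{lemma}\label{lem:area}
The reads in \eqref{eq:reader} satisfy $\int_0^\infty m(s)\,\dd s\le R\sqrt{8\Sel}$.
\end{lemma}
\begin{proof}
Let $\pi=(\pi_h)$ range over tuples of probability vectors with $\pi_h$ supported within
the support of $\bar p_h$. Write $o(\pi)=(\sum_j\pi_{hj}v_{hj})_h$ and
$D(\pi)=\sum_h\KL(\pi_h\|\bar p_h)$. Fix $\eta>0$ and put
\[
\varphi(s)=\max_\pi\Bigl\{\ip{\xi}{o(\pi)}-\frac s2\norm{o(\pi)-o}^2-\eta D(\pi)\Bigr\}.
\]
The maximiser $\pi^s$ is unique by strict concavity. Up to a term free of $\pi$, the
objective equals $\ip{Y_s}{o(\pi)}-\frac s2\norm{o(\pi)}^2-\eta D(\pi)$. Hence $o(\pi^s)$
is a function of $(Y_s,\Ctx)$, and $m(s)\le\E\norm{o(\pi^s)-o}^2$.

The function $\varphi$ is a maximum of affine functions with bounded slopes. It is
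therefore Lipschitz, with $\varphi'(s)=-\frac12\norm{o(\pi^s)-o}^2$ for almost every $s$.
The choice $\pi=p$ gives $\varphi(s)\ge\ip{\xi}{o}-\eta D(p)$ for all $s$. Consequently
\[
\int_0^\infty\norm{o(\pi^s)-o}^2\,\dd s\le2\varphi(0)-2\ip{\xi}{o}+2\eta D(p).
\]
The Gibbs variational formula and Jensen's inequality give
\[
\E\varphi(0)=\eta\sum_h\E\log\sum_j\bar p_{hj}\,e^{\ip{\xi_h}{v_{hj}}/\eta}
\le\frac{R^2}{2\eta}.
\]
Taking expectations yields $\int_0^\infty m\le R^2/\eta+2\eta\Sel$. Take the infimum over
$\eta$.
\end{proof}

\begin{theorem}[Gain--selectivity bound]\label{thm:main}
Every softmax reader, with any context, satisfies
\begin{equation}
\boxed{\quad
\EV(f)\le C\left[\Gamma\sqrt{\frac{\Sel}{d}}
+\frac S{d^2}\log\Bigl(2+\frac{\Gamma^2d^2}{S}\Bigr)\right].\quad}
\label{eq:main}
\end{equation}
\end{theorem}
\begin{proof}
Denote the two terms in brackets by $\theta$ and $\beta$. We may assume that $f\in L^2$.
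If $\lambda=0$, then $f$ depends only on $x$ and $\EV(f)\le0$. Otherwise rescale the values
so that $\lambda=1$ and $R=\Gamma$. Adjoining $W$ to $\Ctx$ changes none of the resources,
so assume that $W$ is a function of $\Ctx$. Every $Z$ then satisfies
\begin{equation}
I(x;Z\mid W)=I(x;Z,W)\le I(x;Z,\Ctx)=I(x;Z\mid\Ctx).
\label{eq:cond}
\end{equation}

\emph{Approximations.} For $n\ge0$, put
\[
s_n=2^n\sqrt d,\qquad
Z_n=\E[o\mid Y_{s_n},\Ctx]+\frac{2^{-n}}d\,\zeta_n,\qquad f_n=G(x,Z_n).
\]
Here each $Y_{s_n}$ uses a fresh copy of $\xi$, and the $\zeta_n$ are further independent
standard Gaussian vectors in $\R^S$. The Lipschitz property gives
\[
\norm{f-f_n}_{L^2}^2\le\delta_n:=m(s_n)+4^{-n}S/d^2 .
\]

\emph{Information.} By \eqref{eq:immse} and data processing,
$I(x;Z_n\mid\Ctx)\le a_n:=\int_0^{s_n}u\,m(u)\,\dd u$. The $Z_n$ are independent given
$(x,\Ctx)$, so \eqref{eq:cond} gives $I(x;Z_{n-1},Z_n\mid W)\le2a_n$. Also, $Z_n$ is the
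output of a Gaussian channel whose input has norm at most $\Gamma$. The capacity of this
channel is at most
\[
\frac S2\log\Bigl(1+\frac{4^n\Gamma^2d^2}S\Bigr)\le(n+1)d^2\beta .
\]
The channels have independent noises, so $I(W;Z_{n-1},Z_n)\le2(n+1)d^2\beta$. For $n=0$ the
same bounds hold with $Z_{-1}$ omitted. Since $d^2\beta\ge\log2$, Lemma~\ref{lem:two} gives
\begin{equation}
\E\ip{Wx}{g}\le\sqrt{\nu_n}\,\norm{g}_{L^2}
\quad\text{for }g=g(x,Z_{n-1},Z_n),\qquad
\nu_n:=C\bigl((n+1)\beta+a_n/d\bigr).
\label{eq:link}
\end{equation}

\emph{Summation.} Monotonicity gives $s_nm(s_n)\le2\int_{s_n/2}^{s_n}m$. Moreover
$\sum_{n:\,s_n\ge u}2^{-n}\le2\sqrt d/u$ for every $u>0$. Hence each of the sums
$\sum_n2^nm(s_n)$ and $\sum_n2^{-n}a_n/d$ is at most $2d^{-1/2}\int_0^\infty m$.
Lemma~\ref{lem:area} now gives
\begin{equation}
\sum_{n\ge0}\bigl(2^n\delta_n+2^{-n}\nu_n\bigr)\le C(\theta+\beta).
\label{eq:sums}
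\end{equation}
In particular $f_n\to f$ in $L^2$. Apply \eqref{eq:link} to $f_0$ and to each increment
$f_n-f_{n-1}$, whose norm is at most $2\sqrt{\delta_{n-1}}$:
\begin{align*}
2\,\E\ip{Wx}{f}
&\le2\sqrt{\nu_0}\bigl(\norm{f}_{L^2}+\sqrt{\delta_0}\bigr)
 +4\sum_{n\ge1}\sqrt{\nu_n\delta_{n-1}}\\
&\le\norm{f}_{L^2}^2+2\nu_0+\delta_0
 +2\sum_{n\ge1}\bigl(2^{-n}\nu_n+2^n\delta_{n-1}\bigr).
\end{align*}
Equations \eqref{eq:ev} and \eqref{eq:sums} complete the proof.
\end{proof}

\begin{corollary}[Exponential context length]\label{cor:exp}
If a softmax reader has $\EV(f)\ge\varepsilon>0$, then
\[
S\log\Bigl(2+\frac{\Gamma^2d^2}S\Bigr)\ge c\,\varepsilon d^2
\qquad\text{or}\qquad
N+1\ge\exp\Bigl(\frac{c\,\varepsilon^2d}{H\Gamma^2}\Bigr).
\]
\end{corollary}
\begin{proof}
One of the two terms in \eqref{eq:main} is at least $\varepsilon/(2C)$. If it is the first,
apply \eqref{eq:selbound}.
\end{proof}
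By \eqref{eq:gd}, the corollary applies with $\varepsilon=3/4$ to any reader within
$L^2$ distance $1/4$ of a gradient step on at least $16d$ examples. It also applies when
the cache is designed with full knowledge of $W$. It thus bounds the length of any soft
prompt or trained prefix that replaces the weight update.

\section{One head and one frozen vector attain the two terms}
\begin{proposition}[One softmax head]\label{prop:head}
On $N$ example pairs, let $p_j\propto e^{\kappa\ip{x}{x_j}}$ with $\kappa>0$, and let
$o=\sum_{j=1}^Np_jy_j$. There is a number $\mu$, depending only on $\kappa$ and $d$, such that
\begin{equation}
\frac\kappa{d+\kappa}\le\mu\le\frac\kappa d,\qquad
\norm{o-\mu Wx}_{L^2}\le e_N:=\frac{2e^{\kappa^2/d}}{\sqrt N},\qquad
\Sel\le\kappa(\mu+e_N).
\label{eq:head}
\end{equation}
\end{proposition}
\begin{proof}
Let $t=\ip{x}{x_1}$, $F(\kappa)=\E e^{\kappa t}$ and $\mu=F'(\kappa)/F(\kappa)$. Then
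$F=\sum_nc_n$ with $c_n=\kappa^{2n}\E t^{2n}/(2n)!$. The relation
$\E t^{2n+2}=\frac{2n+1}{d+2n}\E t^{2n}$ gives $F'=\sum_nc_n\kappa/(d+2n)$, so
$\mu\le\kappa/d$ and $1\le F(\kappa)\le e^{\kappa^2/(2d)}$. Under the weights $c_n/F$, the
mean of $2n$ is $\kappa\mu\le\kappa$. Jensen's inequality gives $\mu\ge\kappa/(d+\kappa)$.

Next we use the usual estimate for self-normalised importance sampling. Put
$\omega_j=e^{\kappa\ip{x}{x_j}}/F(\kappa)$. Given $x$, we have $\E\omega_j=1$,
$\E\omega_jx_j=\mu x$ and $\E\omega_j^2\le F(2\kappa)\le e^{2\kappa^2/d}$. The vector
$\hat x=\sum_jp_jx_j$ has norm at most one, and
\[
\hat x-\mu x=\Bigl(1-\frac1N\sum_j\omega_j\Bigr)\hat x
+\Bigl(\frac1N\sum_j\omega_jx_j-\mu x\Bigr).
\]
Each term has $L^2$ norm at most $e_N/2$, and $o=W\hat x$. Finally, the divergence of $p$
from the uniform vector on $\{1,\dots,N\}$ is
$\kappa\ip{x}{\hat x}-\log\frac1N\sum_je^{\kappa\ip{x}{x_j}}$. The logarithm has
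nonnegative mean by Jensen's inequality, which proves the last bound.
\end{proof}
For $\Gamma\ge2$, take $\kappa=d/(\Gamma-1)$ and $f=o/\mu$. This reader has gain at most
$\Gamma$, and
\begin{equation}
\EV(f)\ge1-\frac{4\Gamma^2e^{8d/\Gamma^2}}N .
\label{eq:upperN}
\end{equation}
Consider readers with $H=O(1)$, state budget $S=\Theta(d)$ with $S\ge d$, and
$2\le\Gamma\le\sqrt{d/\log d}$. By Corollary~\ref{cor:exp} and \eqref{eq:upperN}, the least
context length giving $\EV\ge1/2$ satisfies
\[
\boxed{\quad\log N=\Theta(d/\Gamma^2).\quad}
\]
At $\Gamma=\sqrt d$, equation \eqref{eq:upperN} recovers the error $O(d/N)$ of the gradient
step.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $d\ge16$, $S\ge24d$, $\Gamma\ge2$ and $\Sel\ge0$. Among softmax readers of example
pairs, with any $N$ and with resources at most $S$, $\Gamma$ and $\Sel$, the supremum of
$\EV$ lies between absolute constant multiples of
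\[
\min\Bigl\{1,\ \Gamma\sqrt{\Sel/d}+\frac S{d^2}\log\Bigl(2+\frac{\Gamma^2d^2}S\Bigr)\Bigr\}.
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:main}, whose right side increases in each resource.
Call the two terms $\theta$ and $\beta$ again. It suffices to attain constant multiples of
$\theta_1=\min\{1,\theta\}$ and $\beta_1=\min\{1,\beta\}$ separately.

If $\theta_1>0$, use Proposition~\ref{prop:head} with $\kappa=\theta_1d/(2\Gamma)$ and
$f=\Gamma o$. Then $\kappa\mu\le\kappa^2/d\le\Sel/4$, so the selectivity is admissible for
large $N$. Also $\theta_1/4\le\Gamma\mu\le1/2$. As $N\to\infty$, the explained variance
tends to $2\Gamma\mu-(\Gamma\mu)^2\ge\theta_1/4$.

For the second term, put $n=\lfloor\beta_1d/16\rfloor$ and $\rho=2\sqrt{n/d}$. The
hypotheses give $n\ge1$, so $n\ge\beta_1d/32$. The operator-norm unit ball of
$\R^{n\times d}$ has a $\frac14$-net $\mathcal A$ of size at most $9^{nd}$. With
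$t=\Gamma^2d^2/S$,
\[
\Bigl(\frac\Gamma{2\rho}\Bigr)^2\ge\frac{\Gamma^2}{\beta_1}
\ge\max\Bigl\{4,\frac t{\log(2+t)}\Bigr\}\ge\sqrt{2+t},
\]
where the last step uses the first entry for $t\le14$ and the second for $t\ge14$. Hence
$(\Gamma/2\rho)^S\ge e^{d^2\beta/4}\ge9^{nd}$. By volume, the ball of radius $\Gamma$ in
$\R^S$ contains $2\rho$-separated points $z_A$, one for each $A\in\mathcal A$.

When $N\ge d$, the examples determine $W$ almost surely. Let $W'$ consist of its first $n$
rows, choose $A\in\mathcal A$ within $\frac14$ of $W'$, and use one head with uniform
attention and all values equal to $z_A$. Its selectivity is zero. Let $\Pi$ be the
projection onto the ball of radius $\rho$ in $\R^n$, and set
\[
G(x,o)=\sum_{A\in\mathcal A}\bigl(1-\norm{o-z_A}/\rho\bigr)_+\,\Pi(Ax),
\]
padded with $d-n$ zeros. The summands are $1$-Lipschitz in $o$ and vanish outside disjoint
open balls, so $G$ is $1$-Lipschitz in $o$. For $y'=W'x$ we have
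$\E\norm{y'}^2=n/d$, $\E\norm{y'}^4\le3n^2/d^2$, and
\[
\norm{\Pi(Ax)-y'}\le\norm{(A-W')x}+(\norm{y'}-\rho)_+
\le\norm{(A-W')x}+\frac{\norm{y'}^2}{4\rho}.
\]
Each of the last two terms has $L^2$ norm at most $\frac14\sqrt{n/d}$. Thus
$\EV\ge3n/(4d)\ge3\beta_1/128$.
\end{proof}

\section{Normalised RoPE decoders fail at every context length}
\subsection{The architecture}
Fix a depth $L$ and a constant $B\ge1$. Consider a causal decoder of width $w\le Bd$, with
$w/r$ heads of dimension $r$ in each layer. The query token starts at $z_0=E(x)\in\R^w$.
Layer $\ell$ applies maps $Q_\ell,K_\ell,V_\ell:\R^w\to\R^w$ to each token and splits the
results into heads. It rotates queries and keys by RoPE \cite{su2021} with arbitrary
frequencies, and applies causal softmax to their inner products divided by $\sqrt r$.
With $u_\ell\in\R^w$ the concatenated head outputs at the query token, set
\[
z_\ell=\Phi_\ell(z_{\ell-1},u_\ell),\qquad f=U(z_L).
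\]
The $N\ge1$ context tokens may be embedded in any way. Call the decoder
\emph{$B$-normalised} if:
\begin{enumerate}
\item[(i)] $E$ is $B\sqrt w$-Lipschitz on $\R^d$, $U$ is $B/\sqrt w$-Lipschitz, and each
$\Phi_\ell$ is $B$-Lipschitz;
\item[(ii)] each $V_\ell$ is $B$-Lipschitz, and its head blocks have norm at most $B\sqrt r$;
\item[(iii)] each $Q_\ell$ and $K_\ell$ satisfies the same two bounds.
\end{enumerate}
The factors $\sqrt w$ convert between unit vectors and residual vectors with entries of
order one. The Lipschitz conditions hold for pre-normalised blocks with bounded spectral
norms, a Lipschitz activation and a fixed positive stabiliser in each normalisation. The
block bounds hold when queries, keys and values are RMS-normalised within each head.
With boundedly many heads they already follow from pre-normalisation and bounded
projections. In this section, $O(\cdot)$ hides dependence on $B$ and $L$ only.

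\subsection{A bound uniform in the heads and the context}
\begin{theorem}\label{thm:decoder}
Under \textup{(i)} and \textup{(ii)}, with arbitrary attention scores,
\begin{equation}
\EV(f)=O\Bigl(\sqrt{\log(N+1)/r}\Bigr).
\label{eq:anyscores}
\end{equation}
For a $B$-normalised decoder, uniformly in $N$, $r$ and the context,
\begin{equation}
\boxed{\quad\EV(f)=O\Bigl(\bigl(d^{-1}\log d\bigr)^{1/(4L+6)}\Bigr).\quad}
\label{eq:decoder}
\end{equation}
\end{theorem}
\begin{proof}
\emph{Gain.} Represent the decoder as a reader with $v_{h0}=(0,\sqrt r)$ and
$R_h=B\sqrt r$. Write $o_h=(o_h',o_h'')\in\R^r\times\R$. For a head $h$ in layer $\ell$,
\begin{equation}
u_{\ell h}=o_h'+\frac{o_h''}{\sqrt r}\,V_{\ell h}(z_{\ell-1}).
\label{eq:self}
\end{equation}
To define $G$ on all of $\R^S$, clip $o_h''/\sqrt r$ to $[0,1]$. For two read vectors at
the same query, the resulting differences satisfy $\delta z_0=0$ and
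\[
\norm{\delta u_\ell}\le2B\norm{\delta o}+B\norm{\delta z_{\ell-1}},\qquad
\norm{\delta z_\ell}\le B\bigl(\norm{\delta z_{\ell-1}}+\norm{\delta u_\ell}\bigr).
\]
Thus $\lambda=O(w^{-1/2})$. Since $R^2=B^2Lw$, we get $\Gamma=O(1)$. Also $S\le2Lw=O(d)$
and $H=O(d/r)$. The state term in \eqref{eq:main} is $O(d^{-1}\log d)$, which is
$O(r^{-1/2})$ because $r\le Bd$. Theorem~\ref{thm:main} and \eqref{eq:selbound} give
\eqref{eq:anyscores}.

\emph{Wide heads.} Under (iii), every score has absolute value at most $B^2\sqrt r$.
Using $\Delta=2B^2\sqrt r$ in \eqref{eq:selbound} gives
\begin{equation}
\EV(f)=O(r^{-1/4}).
\label{eq:wide}
\end{equation}

\emph{Narrow heads.} We prove a second bound on $\EV(f)\le2\,\E\ip{Wx}{f}$. Keep the cache
fixed, and convolve each of $E,Q_\ell,K_\ell,V_\ell,\Phi_\ell,U$ at the query position with
a Gaussian of standard deviation $d^{-C'}$. This preserves (i)--(iii) and makes the
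derivatives of these maps $d^{O(1)}$-Lipschitz. Every step of the forward pass is
$d^{O(1)}$-Lipschitz, so a large enough $C'=O(1)$ changes $f$ by at most $1/d$. We may
therefore work with the smoothed maps.

Absorb the relative rotations into the cached keys $k_j$. For a fixed cache, $o_h$ is a
function of the head's query $q_h\in\R^r$ and its self score
$s_h=\ip{Q_{\ell h}(z_{\ell-1})}{K_{\ell h}(z_{\ell-1})}/\sqrt r$. The score of token $j$
is $\ip{(q_h,s_h)}{\tilde k_j}$, where $\tilde k_0=(0,1)$ and
$\tilde k_j=(k_j/\sqrt r,0)$ for $j\ge1$. Hence
\[
T_h:=\frac{\partial o_h}{\partial(q_h,s_h)}
=\operatorname{Cov}_{j\sim p_h}(v_{hj},\tilde k_j)\in\R^{(r+1)\times(r+1)},\qquad
\norm{T_h}_{\mathrm{op}}\le B^2\sqrt r .
\]
By (iii), the map from $z_{\ell-1}$ to all the pairs $(q_h,s_h)$ of layer $\ell$ is
$O(1)$-Lipschitz. Each layer is therefore $O(\sqrt r)$-Lipschitz. The tangential Jacobian
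$J=Df(x)(I-xx\T)$ satisfies $\norm{J}_F=O(r^{L/2}\sqrt d)$.

Fix $x$. By \eqref{eq:self}, the reads determine every $z_\ell$ and $u_\ell$. By the chain
rule, $J$ depends on the context only through $(o_h,T_h)_h$, a vector with $O(dr)$
coordinates and norm $d^{O(1)}$. The dependence is $d^{O(1)}$-Lipschitz on the set of
attained vectors, since $J$ is a product of $O(1)$ matrices, each bounded by $d^{O(1)}$ and
$d^{O(1)}$-Lipschitz on that set. Rounding to a net of the set gives a random matrix
$\hat J$ with at most $e^{O(dr\log d)}$ values and $\lVert J-\hat J\rVert_F\le1$. By
Lemma~\ref{lem:haar}, $\E\lVert\E[W\mid\hat J]\rVert_F^2=O(r\log d)$. At this fixed $x$,
\[
\E\ip{W}{J}\le\E\bigl\langle\E[W\mid\hat J],\hat J\bigr\rangle+\sqrt d
=O\bigl(r^{(L+1)/2}\sqrt{d\log d}\bigr).
\]
Linear functions are eigenfunctions of the negative spherical Laplacian with eigenvalue
$d-1$. Integration by parts in $x$ gives $(d-1)\,\E\ip{Wx}{f}=\E\ip{W}{J}$, and so
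\begin{equation}
\EV(f)=O\bigl(r^{(L+1)/2}\sqrt{d^{-1}\log d}\bigr).
\label{eq:narrow}
\end{equation}
Use \eqref{eq:wide} when $r\ge(d/\log d)^{2/(2L+3)}$ and \eqref{eq:narrow} otherwise.
\end{proof}
If $d\to\infty$ and $N/d\to\infty$, then \eqref{eq:gd} and \eqref{eq:decoder} give
$\lVert f-f^{\mathrm{GD}}\rVert_{L^2}\ge1-o(1)$. Asymptotically, no $B$-normalised decoder
is closer to the gradient step than the zero prediction is. By \eqref{eq:anyscores},
sharper scores can change this only when the context is exponentially long in the head
dimension.

\section{The same lemmas cover noisy reads at any gain}
A large gain is useful only if the reads are accurate. To model limited accuracy, scale
each head so that $\norm{v_{hj}}^2\le r_h$, and evaluate the heads in order. A
\emph{noisy reader} receives $Z_h=o_h+\sigma\xi_h$, with independent standard Gaussian
vectors $\xi_h$. Each $p_h$ is now an arbitrary function of $(x,\Ctx,Z_1,\dots,Z_{h-1})$.
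The prediction is $f=G(x,Z)$ for an arbitrary Borel map $G$.

\begin{theorem}\label{thm:noise}
Every noisy reader satisfies
\begin{equation}
\EV(f)\le C\left[\frac{\sqrt{SH\log(N+1)}}{\sigma d}
+\frac S{d^2}\log\bigl(2+\sigma^{-2}\bigr)\right].
\label{eq:noise}
\end{equation}
\end{theorem}
\begin{proof}
The chain rule and the Gaussian capacity bound give
\[
I(W;Z)\le\sum_hI(o_h;Z_h\mid Z_{<h})\le\frac S2\log(1+\sigma^{-2})=:b .
\]
Adjoin $W$ to $\Ctx$ and condition on $(\Ctx,Z_{<h})$. Under the conditional law of $x$,
head $h$ has selectivity at most $\log(N+1)$. Equation \eqref{eq:immse} with $s=1/\sigma$
and Lemma~\ref{lem:area} give
$I(x;Z_h\mid\Ctx,Z_{<h})\le\sigma^{-1}\sqrt{8r_h\log(N+1)}$. By \eqref{eq:cond}, the chain
rule and Cauchy--Schwarz,
\[
I(x;Z\mid W)\le\sigma^{-1}\sqrt{8SH\log(N+1)}=:a .
\]
Assume $f\in L^2$, as otherwise there is nothing to prove, and put $\nu=289(1+b+da)/d^2$.
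Lemma~\ref{lem:two} gives $\EV(f)\le2\sqrt\nu\norm{f}_{L^2}-\norm{f}_{L^2}^2\le\nu$.
\end{proof}
This model also covers intermediate tokens computed after the query. Each such position
contributes its own reads, index $0$ collects the weight on positions outside the context,
and $G$ computes the attention among those positions. Suppose there are $T$ such positions,
counting the query, and $L$ layers, each with width $O(d)$ and boundedly many heads. Then
$H=O(LT)$ and $S=O(LTd)$. At fixed $\sigma$, explaining a fixed fraction of the variance
requires
\[
LT=\Omega\Bigl(\sqrt{d/\log(N+1)}\Bigr),
\]
whatever the scores, output weights and feed-forward blocks.

\paragraph{Scope.}
The bounds describe growth with $d$. Their constants are not optimised and give no
numerical limit for a particular pretrained model. They concern matrix-valued updates:
a scalar regression has only $d$ parameters, which fit in one read. Sharpness is proved
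within the class of readers \eqref{eq:reader}, and we do not claim that the exponent in
\eqref{eq:decoder} is optimal. Theorem~\ref{thm:decoder} covers gated feed-forward blocks
only when they satisfy its Lipschitz condition.

\end{document}
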